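\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Cs}{\mathcal{C}^*}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Instance-Wise Sample Complexity of\\ Max-Min Grouped Bandits with Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study max-min grouped bandits, where a learner samples arms belonging to overlapping groups and must find the group with the largest minimum mean. The instance-dependent upper and lower bounds of Wang and Scarlett can differ by a factor as large as the number of arms, and they left uniformly tight bounds as an open problem. We show that an explicit covering program gives the sample complexity of every instance up to logarithmic factors, for every pattern of overlaps and every error probability $\delta\le 1/10$. Here the sample complexity is averaged over relabelings of arms that belong to exactly the same groups. We also give a single algorithm that attains this complexity on all instances, up to logarithmic factors and a factor $w$ measuring the amount of overlap. Finally, we show that the linear dependence on $w$ is unavoidable.
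\end{abstract}

\section{Introduction}

In pure-exploration bandit problems, a learner pulls arms until it can answer a question about their means with error probability at most $\delta$. In the {\em max-min grouped bandit} problem of Wang and Scarlett \cite{WS}, the $n$ arms form known groups, which may overlap, and the question is which group has the best worst arm. Their main theorem shows that successive elimination uses
\begin{equation}\label{eq:WS}
O\bigg(\sum_{j=1}^n \frac{1}{\Delta_j^2}\log\frac{n\log(2/\Delta_j)}{\delta}\bigg)
\end{equation}
pulls with high probability, for certain gaps $\Delta_j\le1$. They observe that both \eqref{eq:WS} and their lower bound can be very loose, and they single out overlapping groups as the hardest case in which to close the gap. Two effects have to be accounted for:
\begin{itemize}
\item One bad arm is enough to reject a group. The cost of finding one depends on how many there are, and most arms may not need to be pulled at all.
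\item A bad arm rejects every group containing it. The learner therefore has to decide where to search, without knowing in advance what each search will cost.
\end{itemize}
In this paper, we capture both effects in one quantity. Call a maximal set of arms that belong to the same groups a {\em cell}. We assign each cell an explicit cost for finding and confirming a bad arm, and we let $\Phi$ be the cheapest way to certify the optimal group while fractionally covering its competitors by cells. We prove that $\Phi$ is the instance-wise sample complexity up to logarithmic factors, and we determine how closely a single algorithm can approach it.

\subsection{Related Work}

With disjoint groups, the problem is the maximin action identification problem of \cite{GKK}, which was extended to more general games in \cite{KK17,Huang}. As in \eqref{eq:WS}, the finite-$\delta$ upper bounds in these works contain a term for every arm. A gap between upper and lower bounds also remains in the recent fixed-budget analysis of \cite{LNJ}. Tracking algorithms are optimal as $\delta\to0$ with the instance fixed \cite{DK,KK21}. That limit does not see the cost of searching for a bad arm, which can dominate when groups are large.

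The closest work on this search cost concerns finding an arm beyond a {\em known} threshold in a {\em single} set of arms. Katz-Samuels and Jamieson \cite{KJ} handle an unknown number of such arms by sampling random subsets of geometrically growing sizes, and we use this idea. Li and Cheung \cite{LC} obtain bounds for that problem that match up to polylogarithmic factors when $\delta$ is sufficiently small. Our cost for one cell is a variant of their complexity measure, and Lemma~\ref{lem:swap} is a version of their arm-swapping argument without its logarithmic loss. In our setting the thresholds are unknown and must be optimized, and the overlaps couple the searches in different cells.

Averaging over relabelings is the usual way to define instance-wise complexity \cite{CLQ,SJR}. For ordinary best-arm identification, where all groups are singletons, results sharper than ours are known \cite{CLQ,AKL}.

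Our rule for choosing cells draws on the evaluation of functions with priced inputs \cite{Charikar,CL}, where one invests in a set of variables that meets every possible certificate. Separating a search from a high-confidence verification is also a known device \cite{Karnin}, as is recommending the arm of a random past pull \cite{BMS}. To our knowledge, near-matching finite-$\delta$ bounds for general overlapping groups have not been given before.

\subsection{Contributions and Paper Structure}

\begin{itemize}
\item In Section~\ref{sec:setup}, we define the problem and the covering program $\Phi$.
\item In Section~\ref{sec:alg}, we give an algorithm using $w\Phi$ pulls in expectation, up to logarithmic factors. Here $w$ is the largest number of cells in a group plus the largest number of groups containing an arm.
\item In Section~\ref{sec:lower}, we prove a lower bound of order $\Phi$, with no logarithmic loss and no dependence on $w$. We show that it is tight up to logarithmic factors on every instance, and that no single algorithm can avoid the factor $w$.
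\item In Section~\ref{sec:disc}, we compare these results with those of \cite{WS}.
\end{itemize}

\section{Problem Setup}\label{sec:setup}

There are $n$ arms, and each pull of arm $j$ gives an independent reward with unknown mean $\mu_j$. The learner knows a family $\Gc$ of at least two distinct non-empty groups that together contain all arms. For a set $A$ of arms, let $v(A)=\min_{j\in A}\mu_j$. A group is {\em optimal} if it maximizes $v$ over $\Gc$. A (possibly randomized) algorithm pulls arms sequentially, stops after $\tau$ pulls, and returns a group. We write $N_j$ for its total number of pulls of arm $j$, and $N_A=\sum_{j\in A}N_j$.

Throughout, $\delta\in(0,\frac1{10}]$ and $L=\log\frac1\delta$. The symbol $\lesssim$ hides absolute constants.

\subsection{Assumptions}

We use the reward model and the notion of success of \cite{WS}.

\begin{assumption}\label{as:noise}
All means lie in $[0,1]$, and all rewards are sub-Gaussian with parameter $\frac12$.
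\end{assumption}

An instance is {\em identifiable} if it has exactly one optimal group $G^*$. We then write $\Delta_G=v(G^*)-v(G)$ and $\Delta_0=\min_{G\ne G^*}\Delta_G$.

\begin{defn}
An algorithm is {\em uniformly $\delta$-successful} on a class of instances if it returns a non-optimal group with probability at most $\delta$ on each of them, and stops almost surely on each identifiable one.
\end{defn}

\subsection{The Covering Program}

The cells partition the arms, and every group is a union of cells. The letters $C$ and $D$ always denote cells. Let $s$ be the largest size of a cell, $\kappa$ the largest number of cells in a group, and $m$ the largest number of groups containing an arm. The {\em overlap number} is $w=\kappa+m$. For disjoint groups, the cells are the groups and $w=2$.

Fix weights $\beta,\gamma\ge1$. For $\theta<v(C)$, we charge $\beta V_C(\theta)$ for showing that all arms of $C$ lie above $\theta$, where
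\[
V_C(\theta)=\sum_{j\in C}\frac1{(\mu_j-\theta)^2}.
\]
For showing that some arm of $D$ lies below $\theta$, we charge $W_D(\theta)$, defined by
\begin{gather*}
F_D(\theta,\epsilon)=\sum_{j\in D}\frac1{\max\{|\mu_j-\theta|,\epsilon\}^2},\qquad
\frac1{S_D(\theta,\eta)}=\sum_{i\in D:\ \mu_i\le\theta-\eta}\frac1{F_D(\theta,\theta-\mu_i)},\\
W_D(\theta)=\inf_{\eta>0}\Big\{\frac{\beta}{\eta^2}+\gamma S_D(\theta,\eta)\Big\}.
\end{gather*}
An empty sum gives $S_D=\infty$, and we set $b/\infty=0$. Informally, $S_D(\theta,\eta)$ pays for finding an arm at least $\eta$ below $\theta$, and $\beta/\eta^2$ pays for confirming it.

Consider an identifiable instance, and let $\Cs$ be the set of cells of $G^*$ that are missing from at least one group. A {\em constraint} is a pair $(C,G)$ with $C\in\Cs$, $G\in\Gc$ and $C\not\subseteq G$. We define
\begin{equation}\label{eq:Phi}
\Phi(\beta,\gamma)=\inf\bigg\{\beta\sum_{C\in\Cs}V_C(\theta_C)+\sum_Db_D\ :\ \sum_{D\subseteq G}\frac{b_D}{W_D(\theta_C)}\ge1\ \text{ for all constraints }(C,G)\bigg\},
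\end{equation}
where the infimum is over thresholds $\theta_C<v(C)$ and budgets $b_D\ge0$. For disjoint groups, this is simply
\[
\Phi(\beta,\gamma)=\inf_{\theta<v(G^*)}\Big\{\beta V_{G^*}(\theta)+\sum_{G\ne G^*}W_G(\theta)\Big\}.
\]
Note that $\Phi$ is non-decreasing in each argument and that $\Phi(a\beta,a\gamma)=a\Phi(\beta,\gamma)$. Every feasible point has $0<\theta_C<1$, since $W_D(\theta)=\infty$ for $\theta\le v(D)$.

\subsection{Failure of a Fixed Threshold}

It is tempting to put the threshold halfway between the values of the two best groups, but this can lose a factor of order $n$. Let $G^*$ consist of one arm with mean $\frac12$. Let the only other group have one arm with mean $\frac14$ and $s-1$ arms with mean $\frac12-\epsilon$, where $\epsilon\le\frac1{16}$. The midpoint $\theta=\frac38$ gives a cost of order $\beta+\gamma s$, because only one arm lies below it. The choice $\theta=\frac12-\frac\epsilon2$ gives a cost of order $(\beta+\gamma)/\epsilon^2$, however large $s$ is.

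\subsection{Auxiliary Results}

Under Assumption~\ref{as:noise}, the average $\hat\mu$ of $t$ pulls of arm $j$ satisfies
\begin{equation}\label{eq:hoeff}
\max\big\{\PP[\hat\mu-\mu_j\ge x],\ \PP[\hat\mu-\mu_j\le-x]\big\}\le e^{-2tx^2}\qquad(x\ge0).
\end{equation}
We use three further known results. Below, $\kl$ is the binary relative entropy, and histories include the algorithm's internal randomness.

\begin{lemma}[Change of Measure \cite{KCG,GMS}]\label{lem:com}
Let instances $\mu$ and $\lambda$ have mutually absolutely continuous arm distributions $P_j$ and $P_j'$. Let $\sigma$ be a stopping time that is almost surely finite under $\mu$, and let $N_j(\sigma)$ count the pulls of $j$ up to $\sigma$. If $X\in[0,1]$ is determined by the history up to $\sigma$ and vanishes when $\sigma=\infty$, then
\[
\sum_j\E_\mu[N_j(\sigma)]\,\KL(P_j\|P_j')\ge\kl(\E_\mu X,\E_\lambda X).
\]
\end{lemma}
No finiteness under $\lambda$ is needed, as one sees by using $\min\{\sigma,t\}$ and $X\mathbf 1\{\sigma\le t\}$ and letting $t\to\infty$.

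\begin{lemma}[Rounding a Fractional Cover \cite{Chv}]\label{lem:chv}
In a weighted set cover problem whose sets have at most $q$ elements, there is a cover costing at most $1+\log q$ times as much as any fractional cover.
\end{lemma}

\begin{lemma}[Median Elimination \cite{EMM}]\label{lem:me}
Among $q$ arms with rewards in $[0,1]$, an arm whose mean is within $\epsilon$ of the smallest can be found with probability at least $\frac34$ using $O(q/\epsilon^2)$ pulls.
\end{lemma}

\section{A Covering Algorithm}\label{sec:alg}

Each cell $C$ is given two processes, which report a lower bound $\LCB(C)$ and an upper bound $\UCB(C)$ on $v(C)$. The processes use separate samples and can be paused after any pull. A selection rule, which sees only the reported bounds, decides which of them to advance. Set
\[
\beta_0=\log\big(16\log_2(64s)\big),\qquad\gamma=\beta_0\log_2(2s),
\]
so that $\gamma$ is of order $\log s\cdot\log\log s$ for large $s$.

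\paragraph{Two subroutines.} Both act on a list of $a\le s$ arms, in which repeated arms count as separate entries.

\textsc{Scan}$(t_0,\beta)$ first draws a batch of $t_0$ pulls from each entry. The {\em index} of an entry is $\hat\mu-\sqrt{\beta/(2t)}$, where $t$ and $\hat\mu$ are the size and the average of its last completed batch. The subroutine then repeatedly takes an entry with the smallest index, and draws from it a fresh batch twice as large as its previous one.

\textsc{Pick}$(B)$ runs \textsc{Scan}$(\lfloor B/(16a)\rfloor,\beta_0)$ for exactly $B$ pulls, and returns the arm of a uniformly random one of these pulls. If $B<16a$, it returns the first entry without pulling.

\paragraph{The two processes.} These have parameters $\beta\ge\gamma$ and $Q>0$.

\textsc{Lower}$(C)$ runs \textsc{Scan}$(1,\beta)$ on the arms of $C$. It reports $\LCB(C)=-\infty$ until it has made at least $\max\{Q,|C|\}$ pulls. From then on, it reports the largest value that the smallest index has taken so far. The delay $Q$ lets us avoid a union bound over all cells.

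\textsc{Upper}$(D)$ starts with $\UCB(D)=+\infty$ and runs $64$ stages with each of the budgets $B=2,4,8,\dotsc$ in turn. With $J=1+\lfloor\log_2|D|\rfloor$, a stage is as follows:
\begin{enumerate}
\item For each $h=0,\dotsc,J-1$, draw a list of $2^h$ arms independently and uniformly from $D$, and apply \textsc{Pick}$(\lfloor B/J\rfloor)$ to it.
\item Apply \textsc{Pick}$(B)$ to the list of the $J$ returned arms.
\item Pull the resulting arm $B$ more times, obtaining the average $\hat\mu$. Replace $\UCB(D)$ by $\hat\mu+\sqrt{\beta/(2B)}$ if this is smaller.
\end{enumerate}

\paragraph{Stopping and selection.} Let $\UCB(G)=\min_{D\subseteq G}\UCB(D)$. A cell $C$ is {\em settled} if $\LCB(C)\ge\UCB(G)$ for every group $G$ that does not contain $C$. We stop when all cells of some group are settled. Otherwise, we select processes as follows:
\begin{enumerate}
\item Sort the cells by increasing $\UCB$, breaking ties in a fixed way. Among the first cells of the groups, take the one that comes last. Let $\Hc$ be the set of groups having it as their first cell, so that $|\Hc|\le m$.
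\item Take $H_0\in\Hc$ with the fewest unsettled cells. Take an unsettled cell $C_0\subseteq H_0$, and a group $G_0\not\supseteq C_0$ with $\UCB(G_0)>\LCB(C_0)$.
\item For each $H\in\Hc$ that does not contain $C_0$, take an unsettled cell $C_H\subseteq H\setminus H_0$. One exists, since otherwise $H$ would have fewer unsettled cells than $H_0$.
\item Select \textsc{Lower} for $C_0$ and for the cells $C_H$. Select \textsc{Upper} for all cells of $H_0\cup G_0$.
\end{enumerate}
At most $m+2\kappa\le2w$ processes are selected. The full procedure is Algorithm~\ref{alg:main}. It never solves \eqref{eq:Phi}, which enters only in the analysis.

\begin{algorithm}[t]
\caption{Covering algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Require Groups $\Gc$, error probability $\delta$
\For{phase $r=1,2,\dotsc$}
\State Restart all processes with $\beta=\beta_r:=\gamma+\log(256w^2r^3/\delta)$ and $Q=2^r/(32w^2)$
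\While{the phase has made fewer than $2^r$ pulls}
\State \textbf{if} all cells of some group $H$ are settled \textbf{then return} $H$
\State {\em (Round)} Advance each selected process by one pull, cutting the round short at $2^r$ pulls
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

To state its guarantee, define
\[
\beta^*=\log\frac w\delta+\gamma+\log\log\frac{4n}{\Delta_0},\qquad
\Lambda=\max\Big\{\gamma,\frac{\beta^*}L\Big\}\lesssim\gamma+\frac{\log w+\log\log(4n/\Delta_0)}{L}.
\]

\begin{thm}[Upper Bound for the Covering Algorithm]\label{thm:ub}
For any family $\Gc$, Algorithm~\ref{alg:main} is uniformly $\delta$-successful on the instances satisfying Assumption~\ref{as:noise}. On every identifiable instance,
\[
\E[\tau]\lesssim w\log(2\kappa)\,\Phi(\beta^*,\gamma)\le w\log(2\kappa)\,\Lambda\,\Phi(L,1).
\]
\end{thm}

We prove this in Appendix~\ref{app:ub}. The main step is to show that every round makes progress on an arbitrary feasible point of \eqref{eq:Phi}, including the rounds in which $H_0$ is suboptimal and shares arms with $G^*$.

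\section{Algorithm-Independent Lower Bounds}\label{sec:lower}

\subsection{Preliminaries}

As in \cite{WS}, the lower bounds concern a parametric family of rewards.

\begin{assumption}\label{as:family}
The reward distributions come from a family $\{P_x:x\in\Ic\}$, where $\Ic\subseteq(0,1)$ is an open interval. Each $P_x$ has mean $x$ and satisfies Assumption~\ref{as:noise}, and $\KL(P_x\|P_y)\le\tilde C(x-y)^2$ for all $x,y\in\Ic$.
\end{assumption}

Examples are Gaussian rewards with variance $\frac14$, where $\tilde C=2$, and Bernoulli rewards with $\Ic=(\frac18,\frac78)$, where $\tilde C=10$ suffices.

Nothing known to the learner distinguishes two arms of the same cell. Let $\pi\mu$ be the instance obtained from $\mu$ by permuting the arms uniformly at random within each cell, and define the {\em instance-wise sample complexity}
\[
\OPT(\mu,\delta)=\inf\ \E_\pi\E_{\pi\mu}[\tau].
\]
The infimum is over all algorithms that are uniformly $\delta$-successful on the instances from the family. This is a demanding benchmark: the algorithm may be designed with knowledge of $G^*$ and of the multiset of means in every cell.

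\subsection{Statement of Results}

\begin{thm}[Algorithm-Independent Lower Bound]\label{thm:lb}
Under Assumption~\ref{as:family}, there is $c>0$, depending only on $\tilde C$, such that for every $\Gc$ and every identifiable $\mu$,
\[
\OPT(\mu,\delta)\ge c\,\Phi(L,1).
\]
\end{thm}

The proof, in Appendix~\ref{app:lb}, turns the expected numbers of pulls of any successful algorithm into a feasible point of \eqref{eq:Phi}. Combining Theorems~\ref{thm:ub} and~\ref{thm:lb} gives the following.

\begin{corollary}[Near Instance-Optimality]\label{cor:ratio}
Under Assumption~\ref{as:family}, on every identifiable instance, Algorithm~\ref{alg:main} satisfies $\E[\tau]\lesssim c^{-1}w\log(2\kappa)\,\Lambda\cdot\OPT(\mu,\delta)$.
\end{corollary}

The next two results explain the factor $w$. It does not come from any weakness of the lower bound. It is the price of using one algorithm for all instances.

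\begin{thm}[Tightness for Arbitrary Overlaps]\label{thm:tight}
Under Assumption~\ref{as:family}, for every $\Gc$ and every identifiable $\mu$,
\[
\OPT(\mu,\delta)\lesssim\log^2(2w)\,\Lambda\,\Phi(L,1).
\]
\end{thm}

\begin{thm}[Price of Overlap]\label{thm:price}
Consider Bernoulli rewards with $\Ic=(\frac18,\frac78)$. For every integer $k\ge10$ and every $\delta\le\frac1{10}$, there are families of groups with the following properties.
\begin{enumerate}
\item[(i)] $\kappa=k$ and $m=2$, and every uniformly $\delta$-successful algorithm has $\E_\pi\E_{\pi\mu}[\tau]\gtrsim k\cdot\OPT(\mu,\delta)$ for some identifiable $\mu$.
\item[(ii)] $\kappa=2$ and $m=k$, and every uniformly $\delta$-successful algorithm has $\E_\pi\E_{\pi\mu}[\tau]\gtrsim\frac kL\cdot\OPT(\mu,\delta)$ for some identifiable $\mu$.
\end{enumerate}
In both families, every permutation of the arms that preserves $\Gc$ preserves each cell.
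\end{thm}

By the last statement, averaging over all symmetries of $\Gc$ would not remove this price. The proofs are in Appendices~\ref{app:tight} and~\ref{app:price}.

\section{Discussion}\label{sec:disc}

\paragraph{Cases where the earlier bounds are loose.} Let $G^*$ be a single arm with mean $\frac12$. Let the other arms form $p\ge3$ cells of size $s$, each with $k$ arms of mean $\frac14$ and $s-k$ arms of mean $\frac34$. Let the other groups be the unions of two consecutive cells, so that $w=4$. For $\beta=L$ and $\gamma=1$, these cells have $W_D(\theta)\ge L+s/k$ for all $\theta<\frac12$, with equality up to a constant factor at $\theta=\frac38$. Hence $\Phi(L,1)$ is of order $p(L+s/k)$.

In comparison, \eqref{eq:WS} is of order $ps\log\frac n\delta$, and the lower bound of \cite{WS} is of order $pL$. For $k=s/2$, Theorem~\ref{thm:ub} improves their upper bound by a factor of $s$, up to logarithms. For $k=1$, Theorem~\ref{thm:lb} improves their lower bound by a factor of order $1+s/L$. These are overlapping versions of the two difficult examples described in \cite{WS}.

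\paragraph{Comparison in terms of gaps.} For disjoint groups, the gap of an arm $j\in G$ in \eqref{eq:WS} is $\Delta_j=\max\{\mu_j-v(G),\Delta_G,\Delta_0\}$. Take $\theta=v(G^*)-\Delta_0/2$ and $\eta=\theta-v(G)$, and use $S_G(\theta,\eta)\le F_G(\theta,\eta)$. Theorem~\ref{thm:ub} then gives
\[
\E[\tau]\lesssim\beta^*\Big(\sum_{j\in G^*}\frac1{\Delta_j^2}+\sum_{G\ne G^*}\frac1{\Delta_G^2}\Big)+\gamma\sum_{j\notin G^*}\frac1{\Delta_j^2}.
\]
Even after this weakening, each suboptimal group pays for $\log\frac1\delta$ only once.

When $w$ is large, Theorem~\ref{thm:ub} alone can be weaker than \eqref{eq:WS}. One can, however, alternate pulls between Algorithm~\ref{alg:main} and successive elimination and return the first answer. The error probabilities add, and both bounds hold up to a factor of two. The combined guarantee is thus never worse than \eqref{eq:WS} by more than a constant factor.

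\paragraph{Arms shared with the optimal group.} The lower bound of \cite[Theorem~3]{WS} asks for pulls of every arm of $G^*$, and this needs qualification when groups overlap. For $\Gc=\{\{1,2\},\{1,3\}\}$, one can compare arms $2$ and $3$ and return the winner's group. This is uniformly $\delta$-successful and never pulls arm $1$. For this reason, \eqref{eq:Phi} has a separate threshold for each cell of $\Cs$, and compares a cell only with groups that omit it.

\section{Conclusion}

We have characterized the instance-wise sample complexity of max-min grouped bandits up to logarithmic factors, for arbitrary overlaps. We have also shown that, up to such factors, the worst-case price of adapting to the instance is linear in the overlap number. Some questions remain open:
\begin{itemize}
\item We have not shown that our logarithmic factors are necessary, and we have not optimized constants.
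\item Theorem~\ref{thm:price} shows that the factor $\kappa$ is needed for every $\delta$, but it shows that the full factor $m$ is needed only for constant $\delta$.
\item Particular families with large $w$ may have a much smaller price. It would be interesting to determine the price for each family.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:ub} (Upper Bound for the Covering Algorithm)}\label{app:ub}

We regard the randomness of each process as drawn in advance. Its entire run is then defined whether or not it is selected, and different processes and phases are independent.

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
Fix an optimal group $G^\circ$, and consider any selection rule that sees only the reported bounds. Given that phase $r$ is reached, with probability at least $1-\delta/(2r^2)$ the following hold throughout it: $\UCB(D)\ge v(D)$ for all $D\subseteq G^\circ$, and $\LCB(C)\le v(C)$ for all cells $C$. Consequently, a non-optimal group is returned with probability at most $\delta$.
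\end{lemma}
\begin{proof}
\textsc{Upper}$(D)$ can complete only its first $64r$ stages in the phase. By \eqref{eq:hoeff}, each of them produces a value below $v(D)$ with probability at most $e^{-\beta_r}$. So the first property fails with probability at most $64\kappa re^{-\beta_r}$.

For $\LCB(C)>v(C)$ to occur, two events are needed. First, \textsc{Lower}$(C)$ must make at least $Q$ pulls in the phase. Second, a fixed worst arm of $C$ must have an index above its mean for one of the batch sizes $1,2,\dotsc,2^r$. The second event has probability at most $(r+1)e^{-\beta_r}$, and it depends only on \textsc{Lower}$(C)$. The first depends only on the other processes, because \textsc{Lower}$(C)$ reports $-\infty$ until it occurs. The two are therefore independent. The first event occurs for at most $2^r/Q=32w^2$ cells, so its probabilities sum to at most $32w^2$. Hence the second property fails with probability at most $32w^2(r+1)e^{-\beta_r}$. The total is at most $128w^2re^{-\beta_r}\le\delta/(2r^2)$.

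Suppose that both properties hold and that a non-optimal group $H$ is returned. A cell $C\subseteq H$ with $v(C)=v(H)<v(G^\circ)$ is not contained in $G^\circ$. As $C$ is settled, $v(C)\ge\LCB(C)\ge\UCB(G^\circ)\ge v(G^\circ)$, a contradiction. Finally, $\sum_r\delta/(2r^2)<\delta$.
\end{proof}

\subsection{Cost of the Processes}

\begin{lemma}\label{lem:escape}
In \textsc{Scan}$(t_0,\beta)$ with $\beta\ge1$, consider an entry with mean $x+g$, where $g>0$. Let $t_k=2^kt_0$, and let $Y_k$ be the index given by its batch of size $t_k$. Then
\[
\sum_{k\ge0}t_{k+1}\PP[Y_k\le x]\le12\beta/g^2.
\]
\end{lemma}
\begin{proof}
The terms with $t_k\le2\beta/g^2$ sum to at most $8\beta/g^2$. For the others, $\sqrt{\beta/(2t_k)}\le g/2$, so \eqref{eq:hoeff} gives $\PP[Y_k\le x]\le e^{-u_k}$ with $u_k=t_kg^2/2\ge1$. As $u_k$ doubles at each step, these terms sum to at most $\frac4{g^2}\sum u_ke^{-u_k}\le\frac4{g^2}$.
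\end{proof}

\begin{lemma}\label{lem:lower}
For $0\le\theta<v(C)$, the expected number of pulls that \textsc{Lower}$(C)$ needs to report $\LCB(C)\ge\theta$ is at most $Q+O(\beta V_C(\theta))$.
\end{lemma}
\begin{proof}
The initial batches take $|C|\le V_C(\theta)$ pulls. Until the smallest index first reaches $\theta$, an arm receives its batch of size $t_{k+1}$ only if $Y_k<\theta$. By Lemma~\ref{lem:escape}, these batches take at most $12\beta V_C(\theta)$ pulls in expectation. The reporting delay adds at most $Q+1$ pulls.
\end{proof}

\begin{lemma}\label{lem:pick}
Let $x$ be the smallest mean in a list, and let $g\in(0,1]$. Suppose that $B\ge96\beta_0\sum_e\max\{\mu_e-x,g\}^{-2}$, where the sum is over the entries. Then \textsc{Pick}$(B)$ returns an arm with mean at most $x+g$ with probability at least $\frac34$.
\end{lemma}
\begin{proof}
The hypothesis implies $B\ge16a$, so $t_0\ge B/(32a)$, and at most $\log_2(64s)$ of the sizes $t_k$ are at most $B$. Fix an entry with mean $x$. By \eqref{eq:hoeff}, its indices for these sizes are all at most $x$, except with probability $\log_2(64s)e^{-\beta_0}=\frac1{16}$. When they are, an entry receives its batch of size $t_{k+1}$ only if $Y_k\le x$. By Lemma~\ref{lem:escape}, such batches of entries with mean above $x+g$ take at most $B/8$ pulls in expectation. The initial batches take at most $B/16$ pulls. The failure probability is thus at most $\frac1{16}+\frac18+\frac1{16}$.
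\end{proof}

\begin{lemma}\label{lem:upper}
For $\beta\ge\gamma$ and $v(D)<\theta\le1$, the expected number of pulls that \textsc{Upper}$(D)$ needs to report $\UCB(D)\le\theta$ is $O(W_D(\theta))$.
\end{lemma}
\begin{proof}
Fix $\eta$ with $S=S_D(\theta,\eta)<\infty$, and note that $\eta\le1$. Consider a stage with $B\ge B_0:=K(\beta/\eta^2+\gamma S)$, where $K$ is a large absolute constant. We show that it ends with $\UCB(D)\le\theta$ with probability at least $\frac1{32}$.

Number the $q=|D|$ arms so that $\mu_1\le\dotsb\le\mu_q$. For the arms $i$ with $d_i:=\theta-\mu_i\ge\eta$, set $F_i=F_D(\theta,d_i)$ and $p_i=S/F_i$. The $p_i$ are non-increasing and sum to one, so $p_i\le1/i$. Let $a_i$ be the largest power of two not exceeding $\max\{1,qp_i\}$. It is one of the list sizes in step~1, and
\[
qp_i/2\le a_i\le q/i,\qquad a_i-1\le qp_i.
\]
The list of size $a_i$ contains $i$ exactly once, and otherwise only arms numbered above $i$, with probability
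\[
\frac{a_i}q\Big(1-\frac iq\Big)^{a_i-1}\ge\frac{a_i}{eq}\ge\frac{p_i}{2e}.
\]
Condition on this event. If $a_i\ge2$, the other entries are uniform on $q-i\ge q/2$ arms. So the sum of $\max\{|\mu_j-\theta|,d_i\}^{-2}$ over the other entries $j$ has mean at most $2(a_i-1)F_i/q\le2S$. With conditional probability at least $\frac12$, this sum is at most $4S$. For $a_i=1$ the sum is empty.

Every entry $j$ has $\mu_j\ge\mu_i$, and hence $\max\{\mu_j-\mu_i,d_i/2\}\ge\frac12\max\{|\mu_j-\theta|,d_i\}$. The sum in Lemma~\ref{lem:pick} with $g=d_i/2$ is then at most $4(4S+\eta^{-2})$. Since $J\beta_0\le\gamma\le\beta$, the budget $\lfloor B/J\rfloor$ satisfies the hypothesis of that lemma for large $K$. So, with probability at least $\frac34$, this list returns an arm with mean at most $\theta-\eta/2$.

For a given list, the conditioning events for different $i$ are disjoint. Therefore the probabilities that the $J$ lists return such an arm sum to at least $\sum_i\frac{p_i}{2e}\cdot\frac12\cdot\frac34>\frac1{15}$. The lists are independent, so at least one of them does with probability at least $1-e^{-1/15}\ge\frac1{16}$.

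Given this, Lemma~\ref{lem:pick} with $g=\eta/4$ shows that step~2 returns an arm with mean at most $\theta-\eta/4$ with probability at least $\frac34$. Since $\sqrt{\beta/(2B)}\le\eta/8$, step~3 then gives $\UCB(D)\le\theta$ with probability at least $1-e^{-\beta}\ge\frac34$. The product of the three probabilities exceeds $\frac1{32}$.

Thus, for each budget $B\ge B_0$, all $64$ stages fail with probability at most $e^{-2}<\frac14$. A stage makes at most $3B$ pulls and the budgets double, so the expected total is $O(B_0)$. Taking the infimum over $\eta$ completes the proof.
\end{proof}

\subsection{Counting the Rounds}

Consider an identifiable instance. If $\Cs$ is empty, the algorithm stops without pulling, so we assume that it is not. Fix a phase $r$, and a feasible point $(\theta,b)$ of \eqref{eq:Phi} for the weights $(\beta_r,\gamma)$ whose objective is at most $2\Phi(\beta_r,\gamma)$.

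Let $i$ range over $0,\dotsc,\lceil\log_2(2\kappa)\rceil$. We say that a pair $(D,i)$ {\em covers} the constraint $(C,G)$ if $D\subseteq G$ and $W_D(\theta_C)\le2^ib_D$. We give this pair the weight $2^{2-i}$.

\begin{lemma}\label{lem:frac}
The pairs covering any given constraint have total weight at least one.
\end{lemma}
\begin{proof}
For the constraint $(C,G)$, let $z_D=b_D/W_D(\theta_C)$, so that $\sum_{D\subseteq G}z_D\ge1$. If some $z_D\ge1$, then $(D,0)$ suffices. Otherwise, the values $z_D\ge\frac1{2\kappa}$ sum to at least $\frac12$. For each of them, the pair $(D,i)$ with $2^{-i}\le z_D<2^{1-i}$ covers the constraint and has weight greater than $2z_D$.
\end{proof}

\begin{lemma}\label{lem:progress}
Suppose that $\UCB(D)\ge v(D)$ for all $D\subseteq G^*$ at the start of a round. Then at least one of the following holds:
\begin{enumerate}
\item[(a)] \textsc{Lower}$(C)$ is selected for some $C\in\Cs$ with $\LCB(C)<\theta_C$.
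\item[(b)] There is a constraint $(C,G)$ with $G\in\{H_0,G_0\}$ and $\UCB(G)>\theta_C$.
\end{enumerate}
\end{lemma}
\begin{proof}
By construction, $\UCB(H_0)=\max_G\UCB(G)$.

{\em Case 1 ($G^*\notin\Hc$).} The first cell $C$ of $G^*$ comes strictly before every cell of $H_0$. So $(C,H_0)$ is a constraint, and $\theta_C<v(C)\le\UCB(C)\le\UCB(H_0)$. This gives (b).

{\em Case 2 ($G^*\in\Hc$).} If $C_0\subseteq G^*$, let $(C,G)=(C_0,G_0)$. Otherwise, let $(C,G)=(C_{G^*},H_0)$. In both cases, $(C,G)$ is a constraint and \textsc{Lower}$(C)$ is selected. Moreover $\LCB(C)<\UCB(G)$: in the first case by the choice of $G_0$, and in the second because $C$ is unsettled and $H_0$ has the largest $\UCB$. If $\LCB(C)<\theta_C$ we have (a), and otherwise we have (b).
\end{proof}

Let $T_C$ be the number of pulls that \textsc{Lower}$(C)$ needs to report $\LCB(C)\ge\theta_C$. Let $T_{D,i}$ be the number of pulls that \textsc{Upper}$(D)$ needs to report $\UCB(D)\le\theta_C$ for every constraint $(C,G)$ covered by $(D,i)$, with $T_{D,i}=0$ if there is none. Lemma~\ref{lem:lower}, and Lemma~\ref{lem:upper} applied to the smallest of these thresholds, give
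\begin{equation}\label{eq:times}
\E[T_C]\le Q+O(\beta_rV_C(\theta_C)),\qquad\E[T_{D,i}]=O(2^ib_D).
\end{equation}

At most $\sum_CT_C$ rounds are of type (a). In a round of type (b), every pair $(D,i)$ covering $(C,G)$ has its process selected before that process has made $T_{D,i}$ pulls. This happens at most $T_{D,i}$ times for each pair. By Lemma~\ref{lem:frac}, at most $\sum_{D,i}2^{2-i}T_{D,i}$ rounds are therefore of type (b).

A round makes at most $2w$ pulls. So, on the event of Lemma~\ref{lem:correct}, the algorithm stops in phase $r$ whenever $X_r<2^r$, where
\[
X_r=2w\Big(\sum_{C\in\Cs}T_C+\sum_{D,i}2^{2-i}T_{D,i}\Big).
\]
Since $|\Cs|\le\kappa$ and $2w\kappa Q\le2^r/16$, we obtain from \eqref{eq:times} that
\begin{equation}\label{eq:Xr}
\E[X_r]\le\frac{2^r}{16}+O\big(z\,\Phi(\beta_r,\gamma)\big),\qquad z=w\log(2\kappa).
\end{equation}

\subsection{Summing over the Phases}\label{app:phases}

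This step uses only \eqref{eq:Xr}, the stopping property of $X_r$, and the bounds $1\le z\le w^2$.

We first bound $\Phi(\beta^*,\gamma)$ crudely. Take every threshold equal to $\theta=v(G^*)-\Delta_0/2$. Take $b_D=W_D(\theta)\le4(\beta^*+\gamma|D|)/\Delta_0^2$ for the cells with $v(D)\le v(G^*)-\Delta_0$, and $b_D=0$ for the others. This point is feasible, so $\Phi(\beta^*,\gamma)\le12n\beta^*/\Delta_0^2$. Also $\Phi(\beta^*,\gamma)\ge\beta^*$, since $V_C(\theta_C)\ge1$ at every feasible point.

Let $M=z\Phi(\beta^*,\gamma)$, and let $r_0$ be the least integer with $2^{r_0}\ge AM$, where $A$ is a large absolute constant. The crude bound gives $\log r_0\lesssim\beta^*+\log A$. Hence $\beta_r\lesssim\beta^*(\log A+r-r_0)$ for $r\ge r_0$. By the monotonicity and homogeneity of $\Phi$,
\[
\frac{z\Phi(\beta_r,\gamma)}{2^r}\lesssim\frac{\log A+r-r_0}{A\,2^{r-r_0}}.
\]
For $A$ large enough, \eqref{eq:Xr} thus gives $\E[X_r]\le(\frac1{16}+\frac18)2^r$ for all $r\ge r_0$. By Markov's inequality and Lemma~\ref{lem:correct}, each such phase, if reached, fails to stop with probability at most $\frac1{16}+\frac18+\frac1{20}<\frac14$. Therefore
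\[
\E[\tau]\le\sum_{r\le r_0}2^r+\sum_{t\ge1}2^{r_0+t}4^{-t}\lesssim z\,\Phi(\beta^*,\gamma).
\]
In particular, the algorithm stops almost surely. Together with Lemma~\ref{lem:correct} and the inequality $\Phi(\beta^*,\gamma)\le\Phi(\Lambda L,\Lambda)=\Lambda\Phi(L,1)$, this proves Theorem~\ref{thm:ub}. \qed

\section{Proof of Theorem~\ref{thm:lb} (Algorithm-Independent Lower Bound)}\label{app:lb}

Take a uniformly $\delta$-successful algorithm, and precede it by a uniformly random relabeling within each cell. The new algorithm is uniformly $\delta$-successful and treats the arms of a cell symmetrically. Its expected number of pulls on $\mu$ equals $\E_\pi\E_{\pi\mu}[\tau]$ for the original algorithm, and we may assume that this is finite. We work with the new algorithm, and unmarked expectations are under $\mu$.

The first lemma says that each constraint requires evidence of order $L$. The evidence is truncated at $L$, so rare long runs cannot supply it.

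\begin{lemma}\label{lem:evidence}
Let $(C,G)$ be a constraint, $j\in C$ and $\theta<\mu_j$. Define $I=N_j(\mu_j-\theta)^2+\sum_{i\in G}N_i(\theta-\mu_i)_+^2$. Then $\E[\min\{I,L\}]\ge c_1L$, where $c_1=\min\{\frac14,\frac1{3\tilde C}\}$.
\end{lemma}
\begin{proof}
If $\theta\notin\Ic$, raising $\theta$ to a point of $\Ic$ below all the means can only decrease $I$. So assume $\theta\in\Ic$, and take $\theta'\in\Ic$ with $\theta'<\theta$. Define $\lambda$ by $\lambda_j=\theta'$, by $\lambda_i=\max\{\mu_i,\theta\}$ for $i\in G$, and by $\lambda_i=\mu_i$ otherwise. This is consistent because $j\notin G$. Under $\lambda$, the group $G$ is strictly better than $G^*$. By letting $\theta'\uparrow\theta$, it suffices to prove the bound for $I'=\sum_iN_i(\mu_i-\lambda_i)^2$.

The bound is immediate if $\PP[I'>L]\ge\frac14$, so suppose otherwise. Let $\sigma$ be the first time at which the algorithm stops, or at which its next pull would take the running value of $I'$ above $L$. Let $\Ec$ be the event that the algorithm stops at time $\sigma$ and returns $G^*$. Then $\PP_\mu[\Ec]\ge\frac34-\delta\ge0.65$ and $\PP_\lambda[\Ec]\le\delta$. Lemma~\ref{lem:com} and the inequality $\kl(x,y)\ge x\log\frac1y-\log2$ give
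\[
\tilde C\,\E[\min\{I',L\}]\ge0.65L-\log2\ge L/3,
\]
where the last step uses $L\ge\log10$.
\end{proof}

The next two lemmas limit the evidence that a cell can supply.

\begin{lemma}\label{lem:swap}
Let $i$ and $j$ lie in the same cell, with $|\mu_i-\mu_j|\le2\epsilon$ for some $\epsilon\in(0,1]$. Then
\[
\E[\min\{\epsilon^2N_i,1\}]\le K_1\epsilon^2\,\E[N_j],\qquad K_1=1+e^{16\tilde C+1}.
\]
\end{lemma}
\begin{proof}
The case $i=j$ is trivial. Otherwise, let $M=\lceil\epsilon^{-2}\rceil\le2\epsilon^{-2}$. Let $\sigma$ be the first time at which the algorithm stops or has pulled $i$ and $j$ a total of $M$ times. Set $x=\E[N_i(\sigma)]/M$ and $y=\E[N_j(\sigma)]/M$.

Let $\lambda$ be $\mu$ with arms $i$ and $j$ exchanged. By symmetry, $\E_\lambda[N_i(\sigma)]/M=y$. Lemma~\ref{lem:com} with $X=N_i(\sigma)/M$ gives
\[
x\log\frac xy-x\le\kl(x,y)\le4\tilde C\epsilon^2M(x+y)\le8\tilde C(x+y).
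\]
If $x>y$, this yields $\log\frac xy\le16\tilde C+1$. Hence $x+y\le K_1y$ in all cases. Finally, $\min\{N_i,\epsilon^{-2}\}\le N_i(\sigma)+N_j(\sigma)$, and the right-hand side has mean $M(x+y)\le K_1My\le K_1\E[N_j]$.
\end{proof}

\begin{lemma}\label{lem:cell}
For a cell $D$ and $\theta\le1$, let $I_D=\sum_{i\in D}N_i(\theta-\mu_i)_+^2$. With $W_D$ computed for the weights $(L,1)$,
\[
\E[\min\{I_D,L\}]\le K_2L\,\frac{\E[N_D]}{W_D(\theta)},\qquad K_2=2(K_1+1).
\]
\end{lemma}
\begin{proof}
If $\theta\le v(D)$ then $I_D=0$, so assume that $W=W_D(\theta)$ is finite. Fix $i\in D$ with $d_i=\theta-\mu_i>0$. For $j\in D$, let $\epsilon_j=\max\{|\mu_j-\theta|,d_i\}$. Then $d_i\le\epsilon_j\le1$ and $|\mu_i-\mu_j|\le2\epsilon_j$, so Lemma~\ref{lem:swap} gives $\epsilon_j^{-2}\,\E[\min\{d_i^2N_i,1\}]\le K_1\E[N_j]$. Summing over $j$,
\begin{equation}\label{eq:onearm}
\E[\min\{d_i^2N_i,1\}]\le\frac{K_1\E[N_D]}{F_D(\theta,d_i)}.
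\end{equation}
Let $\eta^2=2L/W$. The definition of $W$ then gives $S_D(\theta,\eta)\ge W/2$. Since $L\ge1$,
\[
\min\{I_D,L\}\le\eta^2N_D+L\sum_{i\in D:\ d_i\ge\eta}\min\{d_i^2N_i,1\}.
\]
By \eqref{eq:onearm}, the right-hand side has mean at most $\big(\eta^2+K_1L/S_D(\theta,\eta)\big)\E[N_D]\le K_2L\,\E[N_D]/W$.
\end{proof}

We now construct a feasible point. Fix $\zeta>0$. The function $V_C$ increases continuously from $0$ to $\infty$ on $(-\infty,v(C))$. So for each $C\in\Cs$ we can choose $\theta_C<v(C)$ with
\[
L\,V_C(\theta_C)=\frac2{c_1}\big(\E[N_C]+\zeta\big).
\]
By averaging with the weights $(\mu_j-\theta_C)^{-2}$, some $j\in C$ satisfies
\[
\E[N_j](\mu_j-\theta_C)^2\le\frac{\E[N_C]}{V_C(\theta_C)}\le\frac{c_1L}2.
\]
Apply Lemma~\ref{lem:evidence} to this $j$ and any constraint $(C,G)$. The subadditivity of $\min\{\cdot,L\}$ and Lemma~\ref{lem:cell} give
\[
c_1L\le\frac{c_1L}2+K_2L\sum_{D\subseteq G}\frac{\E[N_D]}{W_D(\theta_C)}.
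\]
Thus the budgets $b_D=\frac{2K_2}{c_1}\E[N_D]$ are feasible, and $\Phi(L,1)\le\frac2{c_1}\big((1+K_2)\E[\tau]+\kappa\zeta\big)$. Letting $\zeta\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:tight} (Tightness for Arbitrary Overlaps)}\label{app:tight}

We may assume that $\Cs$ is non-empty, since otherwise Algorithm~\ref{alg:main} makes no pulls. We replace its selection rule by one designed for $\mu$.

In phase $r$, take $(\theta,b)$ and the pairs $(D,i)$ as in Appendix~\ref{app:ub}. View each pair as the set of constraints that it covers, with cost $2^ib_D$. Each set has at most $\kappa m$ elements. By Lemma~\ref{lem:frac}, the weights $2^{2-i}$ form a fractional cover, whose cost is $O(\log(2\kappa)\sum_Db_D)$. Lemma~\ref{lem:chv} therefore gives a cover $\mathcal P$ of cost $O(\log^2(2w)\sum_Db_D)$.

The new rule advances one process at a time. It advances \textsc{Lower}$(C)$ until $\LCB(C)\ge\theta_C$, for each $C\in\Cs$. It then advances \textsc{Upper}$(D)$, for each $(D,i)\in\mathcal P$, until $\UCB(D)\le\theta_C$ for all constraints $(C,G)$ covered by that pair. Once this is done, $\LCB(C)\ge\theta_C\ge\UCB(G)$ for every constraint, so all cells of $G^*$ are settled. The algorithm therefore stops in phase $r$ whenever
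\[
X_r:=\sum_{C\in\Cs}T_C+\sum_{(D,i)\in\mathcal P}T_{D,i}<2^r.
\]
The functions $V_C$ and $W_D$ are unchanged by permutations within cells. So on every instance $\pi\mu$, the bounds \eqref{eq:times} give \eqref{eq:Xr} with $z=\log^2(2w)$. Appendix~\ref{app:phases} then gives $\E_{\pi\mu}[\tau]\lesssim\log^2(2w)\Phi(\beta^*,\gamma)$.

The new rule sees only the reported bounds, so Lemma~\ref{lem:correct} bounds its error probability on all instances. To ensure termination on every identifiable instance, we alternate its pulls with those of an independent copy of Algorithm~\ref{alg:main}. Both use error probability $\delta/2$, and we return the first answer. The result is uniformly $\delta$-successful, and the bound changes by only a constant factor. \qed

\section{Proof of Theorem~\ref{thm:price} (Price of Overlap)}\label{app:price}

\paragraph{The families.} Let $d=1/k$. Let $q=\lceil L\rceil$ in part (i) and $q=1$ in part (ii). The cells are $\{0\}$, sets $E_1,\dotsc,E_k$ of size $q$, and sets $Z_1,\dotsc,Z_k$ with $|Z_j|=q+j$. Write $E=\bigcup_jE_j$. Both families contain the groups $E_j\cup Z_j$ for $j=1,\dotsc,k$. In part (i) we add the two groups $\{0\}$ and $E$. In part (ii) we add the $k$ groups $\{0\}\cup E_j$.

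The values of $\kappa$ and $m$ are as stated. A permutation preserving $\Gc$ maps cells to cells. It fixes each $Z_j$, since no other cell has the same size. It therefore fixes the only group containing $Z_j$, and hence fixes each $E_j$ and $\{0\}$.

\paragraph{The instances.} In the base instance $\nu$, arm $0$ has mean $\frac12$ and the arms of each $Z_j$ have mean $\frac14$. The arms of $E$ have mean $\frac12+d$ in part (i), and $\frac12-d$ in part (ii). For $e\in E$, let $\nu^e$ be obtained by reflecting the mean of $e$ about $\frac12$. This instance is identifiable. Its optimal group is $\{0\}$ in part (i) and $\{0,e\}$ in part (ii).

\paragraph{Every algorithm is slow on some instance.} Let $T=\lfloor kq/(320d^2)\rfloor$. Let $\Ec_e$ be the event that the algorithm stops within $T$ pulls and returns the optimal group of $\nu^e$. The average of $\PP_\nu[\Ec_e]$ over $e\in E$ is at most $\frac1{10}$. In part (i), this is because $\{0\}$ is not optimal under $\nu$. In part (ii), it is because the $k\ge10$ events are disjoint.

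Lemma~\ref{lem:com} with $\sigma=\min\{\tau,T\}$ and $\tilde C=10$, together with Pinsker's inequality, gives
\[
\PP_{\nu^e}[\Ec_e]\le\PP_\nu[\Ec_e]+\sqrt{20d^2\,\E_\nu[N_e(\sigma)]}.
\]
By Jensen's inequality, the last term averages to at most $\sqrt{20d^2T/(kq)}\le\frac14$. So $\PP_{\nu^e}[\tau>T]$ averages to at least $1-\frac1{10}-\frac14-\delta\ge\frac12$. It follows that for some $i$, the average of $\E_{\nu^e}[\tau]$ over $e\in E_i$ is at least $kq/(640d^2)$. Taking $\mu=\nu^e$ for any $e\in E_i$, this average equals $\E_\pi\E_{\pi\mu}[\tau]$.

\paragraph{An algorithm designed for $\mu$ is fast.} Knowing $i$, we make attempts $t=1,2,\dotsc$ as follows. First, guess the reflected arm $e\in E_i$. In part (ii) there is only one choice. In part (i), Lemma~\ref{lem:me} with $\epsilon=d$ finds it with probability at least $\frac34$, using $O(q/d^2)$ pulls.

Next, use fresh pulls to form confidence intervals of radius $d/5$ for arm $0$ and the guessed arm, and of radius $\frac1{20}$ for one arm of each $Z_j$. By \eqref{eq:hoeff} and $d=1/k$, a total of $O((L+t)/d^2)$ pulls makes them simultaneously valid with probability at least $1-\delta2^{-t-1}$. Return a group if it is optimal for all mean vectors consistent with these intervals.

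On any instance, the total error probability is at most $\delta/2$. On $\pi\mu$, suppose that the guess is right and the intervals are valid. They then determine the order of arms $0$ and $e$, and place an arm of each $Z_j$ below arm $0$. This certifies the optimal group. Each attempt therefore stops with probability at least $\frac12$, and since $q\le L+1$, the expected number of pulls is $O(L/d^2)$.

Alternating with Algorithm~\ref{alg:main} at error probability $\delta/2$ gives a uniformly $\delta$-successful algorithm, so $\OPT(\mu,\delta)\lesssim L/d^2$. The ratio of the two bounds is of order $kq/L$, which proves both parts. \qed

\begin{thebibliography}{99}\small
\bibitem{AKL} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{BMS} S.~Bubeck, R.~Munos, and G.~Stoltz. Pure exploration in multi-armed bandits problems. In {\em ALT}, 2009.
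\bibitem{Charikar} M.~Charikar, R.~Fagin, V.~Guruswami, J.~Kleinberg, P.~Raghavan, and A.~Sahai. Query strategies for priced information. {\em J. Comput. Syst. Sci.}, 2002.
\bibitem{CLQ} L.~Chen, J.~Li, and M.~Qiao. Towards instance optimal bounds for best arm identification. In {\em COLT}, 2017.
\bibitem{Chv} V.~Chv\'atal. A greedy heuristic for the set-covering problem. {\em Math. Oper. Res.}, 1979.
\bibitem{CL} F.~Cicalese and E.~S. Laber. On the competitive ratio of evaluating priced functions. {\em J. ACM}, 2011.
\bibitem{DK} R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. In {\em NeurIPS}, 2019.
\bibitem{EMM} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. {\em JMLR}, 2006.
\bibitem{GKK} A.~Garivier, E.~Kaufmann, and W.~M. Koolen. Maximin action identification: A new bandit framework for games. In {\em COLT}, 2016.
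\bibitem{GMS} A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. {\em Math. Oper. Res.}, 2019.
\bibitem{Huang} R.~Huang, M.~M. Ajallooeian, C.~Szepesv\'ari, and M.~M\"uller. Structured best arm identification with fixed confidence. In {\em ALT}, 2017.
\bibitem{Karnin} Z.~Karnin. Verification based solution for structured MAB problems. In {\em NeurIPS}, 2016.
\bibitem{KJ} J.~Katz-Samuels and K.~Jamieson. The true sample complexity of identifying good arms. In {\em AISTATS}, 2020.
\bibitem{KCG} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. {\em JMLR}, 2016.
\bibitem{KK17} E.~Kaufmann and W.~M. Koolen. Monte-Carlo tree search by best arm identification. In {\em NeurIPS}, 2017.
\bibitem{KK21} E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. {\em JMLR}, 2021.
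\bibitem{LNJ} Y.~Li, T.~Nguyen, and K.-S. Jun. $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.
\bibitem{LC} Z.~Li and W.~C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.
\bibitem{SJR} M.~Simchowitz, K.~Jamieson, and B.~Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In {\em COLT}, 2017.
\bibitem{WS} Z.~Wang and J.~Scarlett. Max-min grouped bandits. In {\em AAAI}, 2022. arXiv:2111.08862.
\end{thebibliography}

\end{document}
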